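# The Least Elementwise Overshoot Under Semi-PE Condition Is 2 log\* p + O(1) for a Prescribed Error Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under persistent excitation, dynamic regressor extension and mixing makes every parameter error monotone. We determine how much of this property can survive under semi-persistent excitation (s-PE) with $p$ parameters and at most $k$ switches of the regressor nullspace. The regressor is exogenous, its excitation window is known, and the data are noise-free. A deterministic adaptive law must converge to the parameters that are indistinguishable from the true ones. Once all its errors are inside a prescribed band $\pm\delta$, they must stay inside $\pm C\delta$. The least possible $C$ is shown to be $2\log^*\min\{p,k\}+O(1)$, where $\log^*$ is the iterated logarithm. In particular: 1) no law, whatever its gain or memory, has a dimension-free overshoot, 2) the bound is attained by a law with continuous estimates and exponential tracking, which stores its past estimates, and 3) a law that must serve all $\delta$ at once has overshoot at least of order $\log k$ when $p$ is large enough. The additive constant in the construction is large and has not been optimized.

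## I. Introduction

**Position of Transient Quality in Adaptive Control.** Convergence of an adaptive law says little about the path of its estimates. An estimate that is already accurate can be driven away from the true parameters when the operating regime changes. As accuracy is usually specified for each parameter separately, it is natural to ask how far the worst element of the error can leave a band that it has already entered.

**Preview and Background.** The gradient law makes the Euclidean norm of the parameter error nonincreasing [5]. This bounds the growth of the worst element by $\sqrt p$. Dynamic regressor extension and mixing (DREM) [3] reduces this factor to one, but its estimates move only when the extended regressor has full rank.

Without full rank, one can still converge to parameters that the data cannot distinguish from the true ones [4]. Glushchenko and Lastochkin generalized DREM in this direction [2]. In [1] they used the resulting law to obtain exponential tracking under s-PE with finitely many switches of the nullspace. Each of their estimates obeys its own first-order equation. However, elementwise monotonicity is obtained only for a constant nullspace, and only with respect to a projection of the true parameters.

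**Motivation.** This leaves open what can be guaranteed for the *true* errors. Two known lines of work suggest that a polynomial loss in $p$ is inevitable. Sobczyk's bound on projections in the maximum norm [6] implies a loss of order $\sqrt p$ for all laws that are linear in the data (see Section V). Nonlinear selection of consistent models is studied as convex body chasing [7]–[9] and has been applied to control [10]. It bounds the length of the path of the estimates, and in the maximum norm the best such factor is at least of order $p$ [8]. These results neither give an overshoot below $\sqrt p$ nor exclude a constant overshoot for nonlinear laws.

**Contribution and organization of the paper.** For the model of Section III, the following is proved.

- **C1.** For a prescribed band, every convergent deterministic law has overshoot at least $2\log^*\min\{p,k\}-O(1)$.
- **C2.** A law tuned to the band attains this bound up to an additive constant, in every norm. Its bound in terms of $p$ holds for arbitrarily many switches and is restored after every parameter jump.
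- **C3.** A guarantee for all bands at once costs at least $\frac18\log_2k-O(1)$ in sufficiently high dimension.

Several proof ideas come from the theory of algorithms. Gaining a constant per exponential, and repeatedly shrinking $n$ classes to about $\log n$, go back to [11] and [12]. The harmonic bound for the uniform distribution on surviving candidates is from [13]. The dyadic adversary behind C3 is in the spirit of [14]. No theorem from these papers is used.

Section II recalls the known laws, and Section III states the problem. Section IV contains the results, Section V gives two examples, and Section VI concludes. The proofs are collected in the Appendix.

**Notation and Definition.** $\|\cdot\|_\infty$ is the maximum norm, and $\Pi_V$ is the orthogonal projector onto $V$. The number $\log^*q$ counts how many times $\log_2$ must be applied to $q$ to obtain a value at most one. The symbols $c,c_1,c_2$ and $O(1)$ denote absolute constants. A window length $T>0$ is fixed throughout.

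**Definition 1.** Let $k\ge1$. A bounded piecewise-continuous regressor $\Psi(t)\in\mathbb R^p$ belongs to $\mathcal S(p,k)$ if $[0,\infty)$ splits into at most $k+1$ intervals of length at least $T$ with the following property. For each interval there are a subspace $N\ne\mathbb R^p$ (the nullspace) and $\alpha>0$ such that $\Psi\perp N$ on it, and
$$\int_t^{t+T}\Psi\Psi^{\rm T}d\tau\ \ge\ \alpha\,\Pi_{N^\perp}\tag{1}$$
whenever $[t,t+T)$ lies in it.

Such a regressor is s-PE with piecewise-constant rank and nullspace. The switching times, the subspaces and $\alpha$ are unknown.

## II. Preliminaries

Consider the regression $z=\theta^{\rm T}\Psi$ with constant $\theta$, and let $\tilde\theta=\hat\theta-\theta$. On an interval with nullspace $N$, the data determine only the affine subspace $\theta+N$ of *indistinguishable parameters*. The known laws behave as follows.

1. The gradient law $\dot{\hat\theta}=-\Psi(\Psi^{\rm T}\hat\theta-z)$ approaches $\theta+N$ and satisfies $\|\tilde\theta(t)\|_\infty\le\sqrt p\,\|\tilde\theta(s)\|_\infty$ for $s\le t$.
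2. DREM gives $\dot{\tilde\theta}_i=-\gamma\omega^2\tilde\theta_i$, where $\omega$ is the determinant of the extended regressor. Every $|\tilde\theta_i|$ is nonincreasing, but $\omega\equiv0$ if $\Psi$ stays in a proper subspace.
3. The law of [1], [2] treats eigenvalues of the extended regressor below a threshold as zero. It drives $\hat\theta$ to $\Theta=\theta-V_2V_2^{\rm T}\theta$, where $V_2$ is an orthonormal basis of the resulting nullspace.

## III. Problem Statement

We take the single-input plant and the control law of [1], with an exogenous regressor:
$$\begin{aligned}\dot x&=Ax+B\big(u-\theta^{\rm T}\Psi(t)\big),\\ u&=K_xx+K_rz_{cmd}+\hat\theta^{\rm T}\Psi-\kappa B^{\rm T}Pe_{ref}\Psi^{\rm T}\Psi .\end{aligned}\tag{2}$$
Here $A$ and $B\neq0$ are known, $\kappa>0$, and $A_{ref}=A+BK_x$ is Hurwitz with $A_{ref}^{\rm T}P+PA_{ref}=-Q<0$. The error $e_{ref}=x-x_{ref}$ is taken with respect to the model $\dot x_{ref}=A_{ref}x_{ref}+BK_rz_{cmd}$. It satisfies
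$$\dot e_{ref}=A_{ref}e_{ref}+B\big(\tilde\theta^{\rm T}\Psi-\kappa B^{\rm T}Pe_{ref}\Psi^{\rm T}\Psi\big).\tag{3}$$

An *adaptive law* is any map that produces $\hat\theta(t)$ from $\Psi$ and $z=\theta^{\rm T}\Psi$ on $[0,t]$. The parameters enter (2) only through $z$. So, for fixed initial conditions and command, this covers every deterministic well-posed law fed by $x$, $u$ and $\Psi$. No linearity, continuity, or bound on gain or memory is assumed.

A law is *admissible* if, for all $\Psi\in\mathcal S(p,k)$ and all constant $\theta\in\mathbb R^p$,
$$\operatorname{dist}\big(\hat\theta(t),\theta+N_{last}\big)\to0,\tag{4}$$
where $N_{last}$ is the nullspace on the last interval.

For a band $\delta>0$, the *overshoot* of a law is the least $C$ such that, for all such $\Psi,\theta$ and all $s\le t$,
$$\|\tilde\theta(s)\|_\infty\le\delta\ \Longrightarrow\ \|\tilde\theta(t)\|_\infty\le C\delta.\tag{5}$$
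Elementwise monotonicity would give $C=1$. The goal is to find the infimum $C^*(p,k)$ of the overshoot over admissible laws. By scaling, it does not depend on $\delta$.

## IV. Main Result

The first statement limits all possible improvements.

**Theorem 1.** *For every $\delta>0$, every admissible law has overshoot at least*
$$2\log^*\min\{p,k\}-c_1 .$$
*The bound is witnessed by a constant $\theta$ and a continuous regressor whose nullspaces only shrink.*

Thus the obstruction is caused neither by parameter variation nor by loss of earlier information. The matching law rests on a geometric selection rule.

**Proposition 1.** *Fix any norm on $\mathbb R^p$ and a point $\xi_0$. Let nonempty closed convex sets $H_1,H_2,\dots$ be revealed one at a time. Let $q$ be either $p$ or an upper bound on the number of sets. Points $\xi_i\in H_i$ can be chosen causally so that the polygonal line $\gamma$ with $\gamma(i)=\xi_i$ has the following property. If $\sigma\le\sigma'$ and $\operatorname{dist}(\gamma(\sigma),H_i)\le1$ for all integers $i\in(\sigma,\lceil\sigma'\rceil]$, then*
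$$\|\gamma(\sigma')-\gamma(\sigma)\|\le2\log^*q+O(1).\tag{6}$$

To apply it, form on the window $[(i-1)T,iT]$ the signals
$$\psi_i(t)=\int_{(i-1)T}^t\Psi\,d\tau,\qquad \zeta_i(t)=\int_{(i-1)T}^t z\,d\tau .$$
The second is measurable without differentiation, because $z=u+B^\dagger Ax-B^\dagger\dot x$. Define the nonempty affine subspace
$$H_i=\operatorname*{Argmin}_{\vartheta}\int_{(i-1)T}^{iT}\big(\zeta_i-\psi_i^{\rm T}\vartheta\big)^2dt.\tag{7}$$

*The adaptive law.* On $[0,T]$ keep $\hat\theta=\xi_0$. If $\hat\theta(iT)\in H_i$, keep $\hat\theta$ constant on $[iT,(i+1)T]$. Otherwise pass $H_i$ to the rule of Proposition 1, run in the norm $\|\cdot\|/\delta$, and move $\hat\theta$ to the returned point at constant speed during $[iT,(i+1)T]$. The estimate is continuous, and each of its elements is monotone on each window.

**Theorem 2.** *Fix any norm, a band $\delta>0$, and $q\in\{p,2k+1\}$. The above law has the following properties.*

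1. *For $\Psi\in\mathcal S(p,k)$ and constant $\theta$, implication (5) holds in that norm with $C=2\log^*q+c_2$.*
2. *In the same setting, $\hat\theta$ is a constant element of $\theta+N_{last}$ from $3T$ after the last switch onward, and $e_{ref}\to0$ exponentially.*
3. *If $q=p$, item 1 holds for every bounded piecewise-continuous $\Psi$ and every piecewise-constant $\theta$, provided that $\theta$ is constant on $[\max\{0,s-2T\},t]$. Item 2 then also holds with finitely many parameter jumps, counted as switches.*

Taking the smaller value of $q$ and combining the two theorems gives the answer.

**Corollary 1.** $C^*(p,k)=2\log^*\min\{p,k\}+O(1)$.

The law of Theorem 2 uses $\delta$. The next statement shows that this cannot be avoided. Put $p_0(k)=2^{k^2(3k)^k}$.

**Theorem 3.** *Let $J\ge1$ be an integer, $k\ge4^J$ and $p\ge p_0(4^J)$. If an admissible law satisfies (5) with the same $C$ for all $\delta>0$, then $C\ge J/4-2$.*

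**Remark 1.** Proposition 1 allows convex sets, so the bound $2\log^*p+c_2$ survives a disturbance in $z$ with a known bound $\bar d$. Replace (7) by the set of all $\vartheta$ with $|\zeta_i(t)-\psi_i^{\rm T}(t)\vartheta|\le\bar d\,(t-(i-1)T)$ on the window. For constant $\theta$ this set contains $\theta$, which is all that the overshoot proof uses. Exact tracking is not claimed in this case.

**Remark 2.** Theorem 2 identifies the limit, but it is not a practical design. Unlike the law of [1], this law stores past estimates. The proof gives $c_2$ of order $10^5$, so the bound improves on $\sqrt p$ only for very large $p$.

## V. Examples

Two exact calculations show where the known laws stand.

**Case 1.** *The law of [1] with a small positive threshold.* Let $\theta=(\theta_1,0)^{\rm T}$. Take $\Psi=(1,0)^{\rm T}$ on a long initial interval and $\Psi=(0,1)^{\rm T}$ afterwards. At first $\Theta=\theta$, so the error enters any given band. After the switch, the eigenvalue of the first direction decays below the threshold, and $\Theta\to0$. The error then tends to $|\theta_1|$ in norm. One switch therefore gives overshoot at least $|\theta_1|/\delta$, which is unbounded.

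**Case 2.** *Laws that are affine in $z$ for each fixed $\Psi$.* The argument is Sobczyk's [6]. Let $p\ge2$ be a power of two, and let $U$ be the symmetric Sylvester–Hadamard matrix divided by $\sqrt p$. Choose a regressor with $\Psi(0)=0$ whose constant nullspace $N$ is the $+1$ eigenspace of $U$, of dimension $p/2$.

Then $\tilde\theta(t)=c(t)+M(t)\tilde\theta(0)$, where $c(t)$ does not depend on $\theta$ and $M(t)$ is the identity on $N$. Admissibility gives $\Pi_{N^\perp}M(t)\to0$, and hence $\operatorname{tr}(UM(t))\to p/2$. On the other hand, $|\operatorname{tr}(UM)|\le\sqrt p\,\|M\|_{\infty\to\infty}$. Comparing opposite initial errors shows $C\ge\|M(t)\|_{\infty\to\infty}$. Thus $C\ge\sqrt p/2$, even without switches, and the law of Theorem 2 has to be nonlinear.

## VI. Conclusion and Future Work

The elementwise guarantee of DREM does not extend to s-PE with a switching nullspace, even up to a constant factor. For a prescribed band, the unavoidable loss is $2\log^*\min\{p,k\}$ up to an additive constant.

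Two questions are not settled here. One is the exact order of the overshoot when all bands must be served at once. The other is whether an overshoot below $\sqrt p$ can be obtained with small constants and little memory.

## Appendix

Theorems 1 and 3 are derived from a game on flows, which is described first.

*The flow game.* There are $k$ rounds and vertices $0,\dots,k$. A *token* is a pair $a=(s,\rho)$ of a vertex $s<k$ and a length $\rho\ge1$.

In round $i$, the adversary offers a nonempty finite set $E_i$ of tokens with $s<i$. Every token in $E_{i+1}$ must belong to $E_i$ or have $s=i$. Each $a=(s,\rho)\in E_i$ creates an edge $(a,i)$ with tail $s$, head $i$ and length $\rho$. The player chooses real weights $w_{i,a}$ with sum one and forms
$$f_0=0,\qquad f_i=\sum_{a=(s,\rho)\in E_i}w_{i,a}\big(f_s+\mathbf 1_{(a,i)}\big).\tag{A1}$$
By induction, $f_i$ is a signed unit flow from $0$ to $i$.

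Let $|f|$ be the sum over all edges of length times absolute flow. The adversary *forces* $C$ if, against every player, it obtains $|f_i-f_s|\ge C\rho$ for some $i$ and some $(s,\rho)\in E_i$.

**Lemma 1.** *Suppose that the adversary forces $C\le k$ in $k$ rounds, with lengths from a fixed set $\Lambda$ of size at most $k$. Let $p\ge p_0(k)$ and $\delta>0$. For every admissible law there are $\rho\in\Lambda$, a continuous $\Psi\in\mathcal S(p,k)$ with shrinking nullspaces, a constant $\theta$, and times $t'<t''$ such that*
$$\|\tilde\theta(t')\|_\infty\le\rho\delta,\qquad\|\tilde\theta(t'')\|_\infty\ge(C-2)\rho\delta .$$

*Proof.* Put $m=3k$, $\eta=\delta/m$, $\delta'=\delta-\eta$ and $\Omega_1=\{1,\dots,m\}^k$. Let $I$ be the set of pairs of a token and an element of $\Omega_1$. Then $2^{|I|}\le p$. Listing all signed sums of coordinates and padding with zeros embeds $\ell_1(I)$ isometrically into $(\mathbb R^p,\|\cdot\|_\infty)$. We identify $\ell_1(I)$ with its image, which is a proper subspace.

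**Step 1 (the regressor).** Start with $t_0=0$, $\Psi(0)=0$ and $\xi_0=\hat\theta(0)$. In round $i$, let $K_i$ be the affine subspace of all points
$$\sum_{a=(s,\rho)\in E_i}w_a\xi_s+y,\qquad\sum_a w_a=1,\tag{A2}$$
where $y\in\ell_1(I)$ satisfies two conditions:

- $y(a,\omega)=0$ unless $\omega\in\Omega_i$ and the token $a$ lies in $E_i$ or has vertex at least $i$;
- $\sum_\omega y(a,\omega)=\delta'\rho w_a$ for each $a=(s,\rho)\in E_i$.

We have $K_i\subset\xi_0+\ell_1(I)$, so $K_i\ne\mathbb R^p$. The sets $\Omega_i$ chosen below decrease, and $\xi_i$ will lie in $K_i$. Substituting the representation (A2) of $\xi_i$ into that of a point of $K_{i+1}$ then shows $K_{i+1}\subset K_i$.

Let $v_1,v_2,\dots$ be an orthonormal basis of the directions orthogonal to $K_i$. From time $t_{i-1}$ onward, apply
$$\Psi(t)=\sum_lv_l\sin(2\pi lt/T),\qquad z=\vartheta^{\rm T}\Psi\quad(\vartheta\in K_i).$$
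This regressor satisfies (1) with $\alpha=T/2$ and vanishes at multiples of $T$. By nestedness, every $\theta\in K_i$ generates all the data supplied so far.

If this regime were continued forever, (4) would apply. Hence there is a multiple $t_i>t_{i-1}$ of $T$ and a point $\xi_i\in K_i$ with $\|\hat\theta(t_i)-\xi_i\|_\infty\le\eta$. Fix a representation (A2) of $\xi_i$, with weights $w_{i,a}$ and remainder $y_i$. Use these weights as the player's move.

Finally, obtain $\Omega_{i+1}$ from $\Omega_i$ by fixing the $i$th entry of $\omega$. Among its $m$ values, choose one for which at most $1/m$ of the norm of $y_i$ lies over $\Omega_{i+1}$.

**Step 2 (comparison with the game).** The parts of the $y_i$ over $\Omega_i\setminus\Omega_{i+1}$ have disjoint supports. So, for any real $\lambda_i$,
$$\Big\|\sum_i\lambda_iy_i\Big\|_1\ge\Big(1-\frac2m\Big)\sum_i|\lambda_i|\,\|y_i\|_1 .$$
Put $\phi_i=\sum_aw_{i,a}\mathbf 1_{(a,i)}$. These vectors have disjoint supports, and $\|y_i\|_1\ge\delta'|\phi_i|$. The vectors $\xi_i-\xi_0$ are built from the $y_i$ by the same recursion that builds the $f_i$ from the $\phi_i$. Therefore
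$$\|\xi_i-\xi_s\|_\infty\ge(1-2/m)\,\delta'\,|f_i-f_s| .$$

Let the adversary win in round $i$ with the token $a=(s,\rho)$. Keep regime $i$ forever, and take $\theta=\xi_s+\delta'\rho\mathbf 1_{(a,\omega)}$ with $\omega\in\Omega_i$. Then $\theta\in K_i$ and $\|\tilde\theta(t_s)\|_\infty\le\delta'\rho+\eta\le\rho\delta$. Moreover,
$$\|\tilde\theta(t_i)\|_\infty\ge\big((1-3/m)C-1\big)\rho\delta\ge(C-2)\rho\delta .\qquad∎$$

In the *unit game* all lengths equal one, so tokens are simply vertices.

**Lemma 2.** *If the adversary forces $C\le k$ in the unit game with $k$ rounds, then it forces $C+2-1/k$ in the unit game with $2^{ck^3}$ rounds.*

*Proof.* Call the two games small and large. Put
$$M=k+2,\qquad m=6k(M+1)^{2k+2},\qquad n=m^{k+1}(2Mm+1)^k .$$
The large game consists of blocks $0,\dots,k$ of $n$ rounds each, and $(k+1)n\le2^{ck^3}$. Vertex $0$ is attached to block $0$. Block $\tau$ represents vertex $\tau$ of the small game. We may assume that $|f_i-f_s|\le M$ whenever $s$ is offered in round $i$, since otherwise the adversary has already won.

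**Step 1 (the strategy).** After each block, some vertices are *retained* and the others are withdrawn for good. During block $\tau$, the adversary offers all earlier vertices of that block. If $\tau\geq1$, it also offers the retained vertices of those blocks that the small adversary offers in round $\tau$. Each of these blocks will have exactly $m^{k-\tau+1}$ retained vertices at that time.

For a vertex $i\ge1$ of block $\tau$, let $h_i$ be the restriction of $f_i$ to edges with head in block $\tau$. Some offered $s$ has $f_s=0$ on these edges, so $|h_i|\le M$. For $\tau\ge1$, unfolding (A1) inside the block gives
$$f_i=h_i+\sum_sW_{i,s}f_s,\qquad\sum_sW_{i,s}=1,\qquad\sum_s|W_{i,s}|\le M.\tag{A3}$$
Here $s$ runs over the offered vertices of earlier blocks, and $W_{i,s}$ is the sum of $h_i$ over the edges with tail $s$.

Let $\overline W_{i,\sigma}$ be the sum of $W_{i,s}$ over the vertices $s$ of block $\sigma$. The *type* of $i$ is the vector $(\lfloor m\overline W_{i,\sigma}\rfloor)_{\sigma<\tau}$. There are at most $(2Mm+1)^k$ types.

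At the end of block $\tau$, colour the offered vertices of each earlier block with $m$ colours in equal numbers. Then colour the $n$ new vertices in order. Give $i$ a colour such that $h_i$ has absolute mass at most $M/m$ on edges whose tail has that colour. Vertex $0$ stays uncoloured.

At least $m^k$ new vertices share both colour and type. Retain $m^{k-\tau}$ of them. In each earlier offered block, retain exactly the vertices of the same colour. For $\tau\ge1$, pick a retained new vertex $i$ and use $(\overline W_{i,\sigma})_\sigma$ as the player's move in round $\tau$ of the small game. Denote the small flows by $F_\tau$.

**Step 2 (errors).** Let $\mathcal U$ be the set of vertices retained at the end of their own block. Call an edge *bad* if its tail is retained at the end of the block that contains its head. Let $\pi$ delete the edges inside blocks and sum the edges between each pair of blocks. It maps large flows to small flows without increasing $|\cdot|$.

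Let $\beta_\tau$ be the largest absolute mass of $f_i$ on bad edges, and $\varepsilon_\tau$ the largest value of $|\pi f_i-F_\sigma|$. Both maxima are over $i\in\mathcal U$ in blocks $\sigma\le\tau$. We have $\beta_0\le M/m$ and $\varepsilon_0=0$, and $|F_\sigma|+1\le(M+1)^\sigma$ by induction. The colouring, the equality of types and (A3) give
$$\beta_\tau\le M\beta_{\tau-1}+\frac Mm,\qquad\varepsilon_\tau\le M\varepsilon_{\tau-1}+\frac{k(M+1)^k}m .$$
So all $\beta_\tau$ and $\varepsilon_\tau$ are at most $(M+1)^{2k+2}/m=1/(6k)$.

**Step 3 (the gain).** The small adversary obtains $|F_\tau-F_\sigma|\ge C$ with $\sigma$ offered in round $\tau$. Take vertices $i$ in block $\tau$ and $s$ in block $\sigma$ that are both retained at the end of block $\tau$. Then $s$ was offered in round $i$. Put $f=f_i-f_s$, and let $\beta\le1/(3k)$ be its absolute mass on bad edges. We have $|\pi f|\ge C-1/(3k)$.

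For $v\in\mathcal U$, let $\ell(v)$ be the sum of $f$ over the edges with tail $v$ that are not bad. All these edges end in a single block, namely the one at whose end $v$ was dropped. Every edge between different blocks has its tail in $\mathcal U$. Hence
$$|\pi f|\le\sum_{v\in\mathcal U}|\ell(v)|+\beta .$$
Also $\ell(i)=\ell(s)=0$.

Since $f$ is a unit flow from $s$ to $i$, its inflow at $v\in\mathcal U$ equals $\ell(v)+\mathbf 1_{v=i}-\mathbf 1_{v=s}$ plus the flow on the bad edges leaving $v$. Each edge has only one head, so summing absolute inflows gives
$$|f|\ge\sum_{v\in\mathcal U}|\ell(v)|+2-\beta\ge|\pi f|+2-2\beta\ge C+2-\frac1k.\qquad∎$$

*Proof of Theorem 1.* In one round the adversary forces $1$. Take $c\ge4$ to be an integer, and set $k_0=1$ and $k_{l+1}=2^{ck_l^3}$. By Lemma 2, in $k_l$ rounds it forces
$$C_l=1+2l-\sum_{j<l}1/k_j .$$
The lemma applies at each stage because $2l-1\le C_l\le2l+1\le k_l$.

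The numbers $Y_l=4ck_l^3$ satisfy $Y_{l+1}\le2^{Y_l}$. Hence $\log^*p_0(k_l)\le l+O(1)$. Choose the largest $l$ with $p_0(k_l)\le\min\{p,k\}$. If there is none, the claim is trivial for large $c_1$. Otherwise $l\ge\log^*\min\{p,k\}-O(1)$, and Lemma 1 with $\Lambda=\{1\}$ gives overshoot at least $2l-3$. ∎

*Proof of Proposition 1.* Put $a_1=8$, $a_{j+1}=2^{a_j}$ and $n_j=a_j^4$. Let $L\ge2$ be the least integer with $a_{L-1}\ge3Lq$. Then $L\le\log^*q+O(1)$. Define
$$g_1=8n_1,\qquad g_{j+1}=\frac{g_j+2}{1-1/a_j},\qquad D=g_L+g_1,\qquad d_j=D-g_j .$$
We have $g_{j+1}\le2g_j$ and $g_{j+1}-g_j=2+g_{j+1}/a_j$. Since $\sum2^j/a_j<\infty$ and $d_j\ge g_1$, it follows that
$$D=2L+O(1),\qquad D\le2^jd_j\quad(1\le j\le L).\tag{A4}$$
We prove (6) with right-hand side $D+1$.

**Step 1 (graded sets).** A parameter $\sigma\le i$ is *alive at step $i$* if $\operatorname{dist}(\gamma(\sigma),H_l)\le1$ for all integers $l\in(\sigma,i]$.

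A set $R$ of parameters is *graded* if $\operatorname{diam}\gamma(R)\le D$ and it carries partitions $\mathcal P_1,\dots,\mathcal P_L$ with the following properties. Each partition refines the previous one, $\mathcal P_j$ has at most $n_j$ cells, and the image of each of these cells has diameter at most $d_j$. Subsets of graded sets are graded.

For a finitely supported probability measure $\mu$ on $R$, put $b(\mu)=\int\gamma\,d\mu$. Coupling two measures so that they use the same cell as often as possible gives
$$\sum_{Z\in\mathcal P_j}\min\{\mu(Z),\mu'(Z)\}\ge\lambda\ \Longrightarrow\ \|b(\mu)-b(\mu')\|\le D-\lambda g_j.\tag{A5}$$

Call a cell alive if it contains an alive parameter. The *balanced measure* at step $i$ is formed as follows. Split unit mass equally among the alive cells of $\mathcal P_1$. Split the mass of each equally among its alive subcells, and continue down to $\mathcal P_L$. Place the mass of each finest cell on one of its alive parameters. By convexity, the barycentre of this measure is within $1$ of $H_i$.

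**Step 2 (regular steps).** The rule works in epochs. An epoch starts after a step $e$. Its *reserve* $R$ is the set of all parameters alive at step $e$. We maintain the invariant
$$R\text{ is graded},\qquad\|\gamma(\sigma)-\xi_e\|\le D-3\quad(\sigma\in R).\tag{A6}$$
It holds initially, with $e=0$ and $R=\{0\}$.

A step $i>e$ is *regular* if $R$ still has an alive element. In that case, let $\mu_i$ be the balanced measure on $R$, and let $\xi_i$ be a point of $H_i$ nearest to $b(\mu_i)$. The first step $e'$ that is not regular ends the epoch.

For regular steps $i<i'$, a cell of $\mathcal P_1$ alive at $i'$ has mass at least $1/n_1$ in both measures. By (A5), $\|\xi_i-\xi_{i'}\|\le D-8+2$. By (A6), $\|\xi_i-\xi_e\|\le D-2$. Consequently,
$$\operatorname{diam}\gamma([e,i])\le D-2\quad\text{for every regular }i.\tag{A7}$$

**Step 3 (grading the new part of the line).** Suppose that the epoch ends, and put $G=[e,e'-1]$. We show that $G$ is graded with at most $n_j-2^j$ cells at level $j$.

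Let $\mu_e$ be the point mass at $e\in R$, and interpolate $\mu_\sigma$ linearly between integers. Then $\|\gamma(\sigma)-b(\mu_\sigma)\|\le1$ on $G$. Let $v_j(\sigma)$ be the total upward variation on $[e,\sigma]$ of the masses of all cells of $\mathcal P_j$.

During regular steps, the mass of a cell does not decrease until the cell dies, and then it stays zero. Its upward variation is therefore at most its largest mass at a regular step. Order the subcells of a cell from the last to die to the first. While the $l$th is alive, it carries at most $1/l$ of the mass of its parent. Summing the harmonic series at each level gives
$$v_{j+1}\le\prod_{l\le j+1}(1+\ln n_l)\le a_j^3/2 .$$
The last inequality follows by induction from $1+\ln n_1<10$, $1+\ln n_{l+1}\le3a_l$ and $3a_l^3\le a_{l+1}^2$.

For $j<L$, put two parameters of $G$ in the same cell of $\mathcal P_j'$ if they give the same values of $\lfloor a_lv_{l+1}\rfloor$ for all $l\le j$. These functions are monotone, so the number of cells is at most
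$$1+\sum_{l\le j}a_l^4/2\le n_j-2^j .$$
Within one cell, the measures $\mu_\sigma$ overlap on $\mathcal P_{j+1}$ by at least $1-1/a_j$. By (A5), the image of the cell has diameter at most
$$D-(1-1/a_j)g_{j+1}+2=d_j .$$

For the last level, split $G$ into at most $2^{3Lq}\le a_L$ parts whose images have diameter at most $d_L$. If $q=p$, the volume bound $(1+4D/d_L)^p$ and (A4) provide such a splitting. Otherwise, cut each of the at most $q$ segments into $2^L$ equal pieces. Intersecting these parts with $\mathcal P'_{L-1}$ gives $\mathcal P'_L$, with at most $n_{L-1}a_L\le n_L-2^L$ cells.

**Step 4 (the last step of an epoch).** Write $y=\xi_{e'-1}$ and $H=H_{e'}$. If $G$ has an element alive at $e'$, let $\mu$ be its balanced measure. Choose $\xi_{e'}$ as a point of $H$ nearest to:

- (i) $y$, if $G$ has no alive element;
- (ii) $b(\mu)$, if it has one and $\operatorname{dist}(y,H)>3$;
- (iii) $(b(\mu)+y)/2$, otherwise.

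The new reserve $R'$ lies in $[e,e']$, because no element of $R$ is alive. We check (A6) for $R'$.

In case (i), $R'\subset(e'-1,e']$. The point $\xi_{e'}$ is nearest to every point of the last segment. So $\gamma(R')$ is a piece of that segment within $1$ of $\xi_{e'}$, and trivial partitions suffice.

In cases (ii) and (iii), $\xi_{e'}$ is within $1$ and $2$, respectively, of the point that was projected. That point lies in the convex hull of $\gamma(G)$, whose diameter is at most $D-2$. Hence $\operatorname{diam}\gamma([e,e'])\le D$. Add to $\mathcal P_j'$ the $2^j$ equal pieces of $(e'-1,e']$. By (A4), this grades $[e,e']$, and hence $R'$.

For alive $\sigma\in G$, (A5) gives $\|\gamma(\sigma)-b(\mu)\|\le D-8$. Thus $\|\gamma(\sigma)-\xi_{e'}\|$ is at most $D-7$ in case (ii). In case (iii) it is at most
$$\tfrac12(D-8)+\tfrac12(D-2)+2=D-3 .$$

It remains to consider alive $\sigma$ on the last segment. In case (ii), this segment has length at most $D-1$, and $\gamma(\sigma)$ is at least $2$ away from $y$. In case (iii), the segment has length at most $\frac12(D-2)+2\le D-3$. So (A6) holds in all cases.

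**Step 5 (conclusion).** Let $\sigma$ be alive at step $\lceil\sigma'\rceil$. Take an integer $l\in(\sigma,\lceil\sigma'\rceil]$, and let $e<l$ be the start of its epoch. There are three possibilities.

- If $l$ ends the epoch, (A6) for the new reserve gives $\|\xi_l-\gamma(\sigma)\|\le D-3$.
- If $l$ is regular and $\sigma\ge e$, (A7) gives the bound $D-2$.
- If $l$ is regular and $\sigma<e$, then $\sigma\in R$, which gives the bound $D+1$.

The point $\gamma(\sigma')$ is a convex combination of $\gamma(\sigma)$ and these $\xi_l$. Together with (A4), this proves (6). ∎

*Proof of Theorem 2.* If $\theta$ is constant on window $i$, then
$$H_i=\theta+\{v:\ v^{\rm T}\Psi=0\text{ a.e. on the window}\}.$$
If the window also lies in one interval of Definition 1, then $H_i=\theta+N$ by (1).

Let $\theta$ be constant and $\Psi\in\mathcal S(p,k)$. Among the windows inside one interval, only the first can be passed to the selection rule. At most $k$ windows contain a switch in their interior. So at most $2k+1$ sets are passed, and both choices of $q$ are allowed.

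The estimate traverses $\gamma$, possibly with pauses. Write $\hat\theta(s)=\gamma(\sigma)$ and $\hat\theta(t)=\gamma(\sigma')$ with $\sigma\le\sigma'$. The passed sets with indices in $(\sigma,\lceil\sigma'\rceil]$ come from windows inside $[\max\{0,s-2T\},t]$. If $\theta$ is constant there, all of them contain $\theta$. So $\|\tilde\theta(s)\|\le\delta$ implies the premise of Proposition 1, and
$$\|\tilde\theta(t)\|\le(D+2)\delta .$$
This proves item 1. It also proves the first part of item 3, since for $q=p$ nothing else about $\Psi$ or $\theta$ was used.

A complete window ends within $2T$ of the last switch or jump. One window later, $\hat\theta$ lies in $\theta+N_{last}$, and it never moves again. The estimate is bounded, so (3) has a global solution. From that time on $\tilde\theta^{\rm T}\Psi=0$, and
$$\tfrac d{dt}\big(e_{ref}^{\rm T}Pe_{ref}\big)\le-e_{ref}^{\rm T}Qe_{ref}.$$
This proves the remaining claims. ∎

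*Proof of Theorem 3.* By Lemma 1, it suffices to force $J/4$ in a game with $K=4^J$ rounds and $J+1$ lengths.

In round $i$, for each level $j=0,\dots,J$, offer the token $(s,2^j)$, where $s$ is the largest multiple of $4^j$ below $i$. This is a legal strategy. Let $C$ be the largest ratio $|f_i-f_s|/\rho$ that occurs for an offered token.

Put $f=f_K$ and $\Gamma=|f|>0$. Let $c_i$ be the inflow of $f$ at $i$, and let $\nu_j$ be the sum of its absolute values on edges of level at least $j$. Define
$$Y_j=2^j\sum_{0<i\le K,\ 4^j\mid i}|c_i| .$$
Then $Y_0\le\Gamma$ and $\sum_{j\ge1}2^j\nu_j\le2\Gamma$.

Consider a block $(s,i]$ between consecutive multiples of $4^j$. Its only vertex with edges to later vertices is $i$. By (A1), the restriction of $f$ to edges with head in the block is $c_i$ times the corresponding restriction of $f_i$. The latter has size at most $|f_i-f_s|\le C2^j$. Summing over the blocks gives
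$$\Gamma\le CY_j.\tag{A8}$$

Now let $j\ge1$, and let $i'$ be one of the three interior multiples of $4^{j-1}$ in the block. The total flow entering $(i',i]$ equals $c_i$. The entering edges of level below $j$ are exactly the edges with tail $i'$, and they carry $c_{i'}$. So $|c_{i'}|$ is at least $|c_i|$ minus the absolute flow on edges of level at least $j$ with head in the block. Summing over $i'$ and over the blocks gives
$$Y_{j-1}\ge2Y_j-\tfrac32\,2^j\nu_j .$$
Adding these inequalities for $j=1,\dots,J$ yields $\sum_{j=1}^JY_j\le Y_0+3\Gamma\le4\Gamma$. With (A8), this gives $J\Gamma\le4C\Gamma$, so $C\ge J/4$. ∎
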